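# Memory, Maximum Likelihood, and Entropy Amplification in Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Braverman et al. (2019) showed that a language model within $\varepsilon$ nats per token of the truth can generate text whose entropy rate far exceeds its cross entropy. They also proposed a conditional mutual information $I_\tau$ as a measure of memory. We connect these two quantities for hidden Markov models with position-dependent parameters, trained on the population loss. Suppose the language has vocabulary size $M$ and memory $I_\tau\le\tau^{-\gamma}\log M$, where $0<\gamma<1$. Over Baum–Welch fixed points with any number of states and any sequence length, the worst-case upward amplification is then $\Theta(\varepsilon^{\gamma/(1+\gamma)})$. Our main construction shows that perfect optimization does not improve this exponent. For a suitable language and number of states $k$, *every global optimum* among all $k$-state models attains the rate up to a factor $O(\log^2(1/\varepsilon))$.

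## 1 Introduction

Language models are trained to predict one token of real text and are then used to generate many. Braverman et al. [5] found that the entropy rate of these generations is much larger than the cross entropy on real text. Cao, Valiant and Liang [6] found that, on natural-language corpora, the excess shrinks very slowly with model size.

The guarantee in [5, Corollary 4.2] bounds the excess by roughly $\sqrt{\varepsilon T}\log M$ for sequences of length $T$. It says nothing once $T>1/\varepsilon$, and a model that occasionally falls into a trap of uniform noise shows that this is unavoidable [5, Remark A.1]. However, that model is poorly trained, since closing the trap lowers its loss. We therefore ask: *how much amplification remains after a model has been fit perfectly, and which property of the language controls it?*

| Models with regret at most $\varepsilon$ | Upper bound | Lower bound |
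|---|---|---|
| Arbitrary [5] | $O(1)$ | $\Omega(1)$ |
| Baum–Welch fixed points | $O(\varepsilon^{\gamma/(1+\gamma)})$ | $\Omega(\varepsilon^{\gamma/(1+\gamma)})$ |
| Global optima among $k$-state models | $O(\varepsilon^{\gamma/(1+\gamma)})$ | $\Omega(\varepsilon^{\gamma/(1+\gamma)}/\log^2(1/\varepsilon))$ |

*Table 1: Upward amplification, in the worst case over $T$, $k$ and languages with $I_\tau\le\tau^{-\gamma}\log M$. Here $M$ and $\gamma\in(0,1)$ are fixed. The last two rows are proved in this paper.*

**Our contributions.** First, we bound amplification in terms of the memory of the language, with no dependence on the sequence length or the size of the model. The bound holds for any model that is accurate on windows of text, and all Baum–Welch fixed points have this property. A simple fixed point matches the bound up to a constant.

Second, we show that the same exponent occurs at the global optimum of the likelihood. This requires reasoning about every way of using $k$ states, with no restriction on transitions. Without a memory assumption, the construction gives amplification of order $1/\log^2(1/\varepsilon)$. Thus infinite data and exact optimization alone guarantee no polynomial rate in $\varepsilon$.

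## 2 Related Work

**Entropy calibration.** Braverman et al. [5] remove the mismatch by sequence-level temperature scaling. Cao et al. [6] give a polynomial-time procedure that assumes an oracle for predicting future entropy, and they study slow scaling in a stylized model with rare tokens. Ahmed and Singh [1] propose a decoder motivated by the $\sqrt{\varepsilon T}$ bound. These procedures modify a given model, whereas we bound the amplification of the model that training produces.

**Trained generative models.** The closest earlier result is due to Corazza and Satta [7]. For a probabilistic grammar fitted to a distribution over *observed* derivations, they show that derivational entropy equals cross entropy. In our setting the derivations are hidden, and the identity fails for the text. Lemma 4.1 is a short consequence of the standard variational view of re-estimation [4, 8].

**Memory of language.** The hypothesis that conditional entropy decays as a power of the context length goes back to Hilberg [10]; see [15] for recent measurements. Sharan et al. [13] bound the error of short-window predictors by the mutual information between past and future. We use the same chain-rule accounting to study generation.

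**Lower bounds for latent states.** Our models are nonnegative tensor trains [9]. Lemma 5.3 is a rectangle argument in the tradition of corruption bounds [12]. The obstacle that Lemma 5.4 overcomes is Wyner's soft covering [14]. We use Kassabov's expanders [11], extend them to a semidirect product in the spirit of [3], and apply the usual estimate for confined expander walks [2].

## 3 Preliminaries

A *language* $P$ and a *model* $Q$ are distributions of a sequence $W_{1:T}$ over $\{0,\dots,M-1\}$, where $M\ge2$. Logarithms are natural. Define

$$\mathrm{EntRate}(Q)=\tfrac1TH(Q),\qquad \mathrm{CE}(P\|Q)=\tfrac1T\,\mathbb E_P\log\tfrac1{Q(W_{1:T})},$$

$$\mathrm{Amp}(Q)=\mathrm{EntRate}(Q)-\mathrm{CE}(P\|Q).$$

The *regret* of $Q$ is $\frac1T\mathrm{KL}(P\|Q)$. For an interval $B$ of positions, $P_B$ and $Q_B$ denote the marginals on $B$.

We apply the memory measure of [5, Section 5] to the language itself, averaging over positions:

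$$I_\tau=\frac1T\sum_{t>\tau}I_P(W_t;W_{<t-\tau}\mid W_{t-\tau:t-1}).$$

We say that $P$ has *memory exponent* $\gamma$ if $I_\tau\le\tau^{-\gamma}\log M$ for all $\tau\ge1$. Every language has memory exponent $0$.

A *$k$-state model* draws $S_0\in[k]$ from a distribution $\theta_0$. At each time $t$ it draws $(W_t,S_t)$ from a kernel $\theta_t(\cdot\mid S_{t-1})$. The kernels are unrestricted and may depend on $t$. A *maximum-likelihood* $k$-state model minimizes $\mathrm{CE}(P\|Q)$ over this class. One exists by compactness and lower semicontinuity.

For a model with finite regret, let $\widetilde P(w,s)=P(w)Q(s\mid w)$. The model is a *Baum–Welch fixed point* if every triple $(S_{t-1},W_t,S_t)$ has the same law under $\widetilde P$ as under $Q$.

For finite measures, write $d(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. This distance cannot increase under a map, and $d(P,Q)^2\le\mathrm{KL}(P\|Q)$. For every event $E$,

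$$\nu(E)\le2\mu(E)+2d(\mu,\nu)^2.\tag{1}$$

The letters $c,C$ denote positive constants that may change from line to line.

## 4 Memory and Entropy Rates

This section determines the worst-case amplification at fixed points of training. The proofs are in Appendix A.

### 4.1 An upper bound at every length

Call $Q$ *$\varepsilon$-accurate on windows* if $\sum_B\mathrm{KL}(P_B\|Q_B)\le\varepsilon T$ for every family of disjoint intervals $B$. This condition does not refer to an architecture. It holds, for example, if $P$ and $Q$ are stationary and the regret is at most $\varepsilon$ at every length up to $T$. For $k$-state models it follows from training.

**Lemma 4.1.** *(Trained models are accurate on windows)* Every local minimizer of the cross entropy among $k$-state models with finite regret is a Baum–Welch fixed point. Every fixed point with regret at most $\varepsilon$ is $\varepsilon$-accurate on windows.

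**Theorem 4.2.** *(Memory limits amplification)* Let $0<\gamma<1$ and $0<\varepsilon\le1$. If $P$ has memory exponent $\gamma$ and $Q$ is $\varepsilon$-accurate on windows, then

$$\mathrm{Amp}(Q)\le\mathrm{EntRate}(Q)-\mathrm{EntRate}(P)\le C_\gamma\,\varepsilon^{\gamma/(1+\gamma)}\log M.$$

Applying the argument of [5] to windows of one length $L$ gives roughly $\sqrt{\varepsilon L}+L^{-\gamma}$, and hence the exponent $\gamma/(1+2\gamma)$. We instead compare mutual informations at every dyadic scale. At $\gamma=1/2$, this improves $\varepsilon^{1/4}$ to $\varepsilon^{1/3}$.

### 4.2 A matching fixed point

**Theorem 4.3.** *(Sharpness)* Let $0<\gamma<1$, $0<\varepsilon\le1$ and $T\ge6\varepsilon^{-1/(1+\gamma)}$. There are a language with memory exponent $\gamma$ and a Baum–Welch fixed point $Q$ with regret at most $\varepsilon$ such that

$$\mathrm{Amp}(Q)\ge\tfrac1{96}\,\varepsilon^{\gamma/(1+\gamma)}\log M.$$

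The language repeats a long passage when two flags are both on. The model gets the frequency of each flag right but misses their correlation. This costs little in prediction, yet the model generates only half as many repetitions as it should.

**Remark 4.1.** Theorem 4.2 is necessarily one-sided. A variant of the example has $I_\tau=0$ for all $\tau\ge1$, arbitrarily small regret, and $\mathrm{Amp}(Q)\le-\frac1{16}\log M$.

**Remark 4.2.** The last inequality of Theorem 4.4 in the arXiv version of [5] would imply amplification $O(\sqrt\varepsilon\log M)$ for large $T$. Both our examples and their Remark A.1 rule this out. Their Lemma 4.3 yields the stated improvement only with an extra factor $1/T$. The calibration identity in that theorem is unaffected.

## 5 Maximum Likelihood and Entropy Rates

The fixed point above is not optimal, since the same number of states can fit its language exactly. One might hope that better optimization gives a better exponent. Our main result shows that it does not.

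**Theorem 5.1.** *(Amplification at the global optimum)* For every $M\ge2$ there are $c,C,\varepsilon_0>0$ with the following property. Let $0\le\gamma<1$ and $0<\varepsilon\le\varepsilon_0$. There is a $k$ such that, for every $T\ge C\varepsilon^{-1/(1+\gamma)}$, there is a language with memory exponent $\gamma$ for which every maximum-likelihood $k$-state model $Q$ has regret at most $\varepsilon$ and

$$\mathrm{Amp}(Q)\ge\frac{c\,\varepsilon^{\gamma/(1+\gamma)}}{\log^2(1/\varepsilon)}.$$

The idea is to fill the model's memory with a key, leaving no room to carry a flag. We give the construction and the main lemmas here, and the proofs in Appendix B.

### 5.1 The construction

Let $N$ be a sufficiently large even integer and put $K=2^N$. Let $\Gamma$ be the group of signed permutations of $N$ coordinates.

**Lemma 5.2.** *(Scrambling with few bits)* There are an absolute constant $D$ and elements $g_1,\dots,g_D\in\Gamma$ with the following property. For uniform bits $r_1,\dots,r_D$, convolution with the law of $g_D^{r_D}\cdots g_1^{r_1}$ has norm at most $1/4$ on the mean-zero functions in $\ell^2(\Gamma)$.

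Set $R=200N\lceil\log_2N\rceil$. A string $r\in\{0,1\}^{DR}$ consists of $R$ rounds, each of which selects one such product. Let $G_j$ be the composition of the first $j$ rounds, with $G_0$ the identity.

Let $p=2^{-12}$, let $h$ be the binary entropy, and choose $q\in(0,1/2)$ with $h(q)=h(p)-\frac12p^2\log2$. A sign $\sigma$ is *displayed* as two bits, according to a flag:

- Under flag $+1$, write $\mathbf 1[\sigma=1]$ and then an independent Bernoulli($q$) bit.
- Under flag $-1$, write $10$ if $\sigma=1$ and $01$ if $\sigma=-1$. With probability $p$, write the erasure $00$ instead.

Draw a key $z\in\{\pm1\}^N$, flags $a,a'\in\{\pm1\}$ and a string $r$, uniformly and independently. Put $z'=G_Rz$. Let $Q_0$ be the law of

$$a,\ \ \mathrm{display}_a(z_1,\dots,z_{N-1}),\ \ z_N,\ \ r,\ \ z'_N,\ \ a',\ \ \mathrm{display}_{a'}(z'_1,\dots,z'_{N-1}).$$

Single signs are written as one bit, and the displays use independent noise. The length is $\ell=4N+DR=\Theta(N\log N)$.

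The law $Q_0$ is a $K$-state model. During a display, it stores one flag and at most $N-1$ signs. This suffices because the two displayed bits are independent given the flag and the sign. During $r$, it stores only the current key and updates it after each bit.

We decode an arbitrary string of length $\ell$ as follows. Read every token other than $1$ as $0$. This determines $a$, $a'$ and $r$. It also determines *views* $x,y\in\{-1,0,1\}^N$ of the two keys, where the pairs $00$ and $11$ under flag $-1$ are read as $0$. A view under flag $+1$ has no zeros. For any model on these strings, let $S^j$ be its state after $j$ rounds of $r$, for $0\le j\le R$.

### 5.2 Why the flags cannot be correlated

Say that a view $y$ *agrees* with a key $x$ if $y_i\in\{0,x_i\}$ for all $i$. Our first step shows that when at least one flag is $+1$, almost every key needs its own state.

**Lemma 5.3.** *(One state per key)* Let $x$ be uniform on $\{\pm1\}^N$. Obtain $y$ by zeroing a random set of coordinates that is independent of $x$ and contains each fixed set $I$ with probability at most $p^{|I|}$. Let $\mu$ be the law of $(x,y)$. Let $\nu=\sum_{s=1}^{K+1}\lambda_s\,u_s\otimes v_s$, where $\lambda_s\ge0$ and $u_s,v_s$ are distributions on keys and views. If $\eta\ge\max\{d(\mu,\nu)^2,1/K\}$, then

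$$\sum_s\big(\sqrt{\lambda_s}-K^{-1/2}\big)^2\le C\eta.$$

When both flags are $-1$, exponentially many keys typically explain the same text. At any one position, a few spare states could therefore carry this whole case, and with it the value of the flag. Scrambling prevents them from doing so at every position.

**Lemma 5.4.** *(No narrow passage)* Let $Q$ be a model with any number of states on strings of length $\ell$, and put $\eta=d(Q,Q_0)^2+1/N$. If $F_0,\dots,F_R$ are sets of at most $K/16$ states each, then

$$Q(S^j\in F_j\text{ for all }j)\le C\eta.$$

For an unrestricted distribution, $\mathbb E[aa']$ can be of the same order as the distance from $Q_0$. The two lemmas force a smaller order for models with $K+1$ states.

**Corollary 5.5.** Every $(K+1)$-state model $Q$ on strings of length $\ell$ satisfies

$$|\mathbb E_Q[aa']|\le C\big(d(Q,Q_0)^2+1/N\big)^{3/4}.$$

Under $Q_0$, equal flags give $\Theta(N)$ less entropy than unequal flags. Our language correlates the flags slightly. The optimal model must stay close to $Q_0$, so it misses the correlation and generates too much entropy. Using such blocks only rarely gives the required decay of memory.

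## 6 Conclusion

For languages with memory exponent $\gamma\in(0,1)$, the worst-case upward amplification of trained $k$-state models has exponent $\gamma/(1+\gamma)$. This holds both at fixed points of training and at global optima.

We have not determined whether the logarithmic loss in Theorem 5.1 is necessary. The language in that theorem is tuned to $k$, and it would be interesting to find one that resists much larger models. Neural networks tie their parameters, so Lemma 4.1 does not apply to them. Theorem 4.2 covers them only when accuracy on windows holds for some other reason.

## References

1. K. Ahmed and S. Singh. Entropy-aligned decoding of LMs for better writing and reasoning. arXiv:2601.01714, 2026.
2. M. Ajtai, J. Komlós and E. Szemerédi. Deterministic simulation in LOGSPACE. STOC, 1987.
3. N. Alon, A. Lubotzky and A. Wigderson. Semi-direct product in groups and zig-zag product in graphs. FOCS, 2001.
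4. L. Baum, T. Petrie, G. Soules and N. Weiss. A maximization technique occurring in the statistical analysis of probabilistic functions of Markov chains. *Ann. Math. Statist.* 41, 1970.
5. M. Braverman, X. Chen, S. Kakade, K. Narasimhan, C. Zhang and Y. Zhang. Calibration, entropy rates, and memory in language models. arXiv:1906.05664, 2019; ICML, 2020.
6. S. Cao, G. Valiant and P. Liang. On the entropy calibration of language models. arXiv:2511.11966, 2025.
7. A. Corazza and G. Satta. Cross-entropy and estimation of probabilistic context-free grammars. HLT-NAACL, 2006.
8. I. Csiszár and G. Tusnády. Information geometry and alternating minimization procedures. *Statistics & Decisions*, Suppl. 1, 1984.
9. I. Glasser, R. Sweke, N. Pancotti, J. Eisert and J. I. Cirac. Expressive power of tensor-network factorizations for probabilistic modeling. arXiv:1907.03741, 2019.
10. W. Hilberg. Der bekannte Grenzwert der redundanzfreien Information in Texten. *Frequenz* 44, 1990.
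11. M. Kassabov. Symmetric groups and expander graphs. *Invent. Math.* 170, 2007.
12. A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.* 106, 1992.
13. V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. STOC, 2018.
14. A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21, 1975.
15. Correlation structures in English through the lens of large language models. arXiv:2612.37392, 2026.

## A Proofs for Section 4

**Proof (of Lemma 4.1).** Fix $\widetilde P$ at the local minimizer $\theta$. Let $F(\theta')$ be the KL divergence from $\widetilde P$ to the joint law of tokens and states under $\theta'$. This function is convex. It is at least $\mathrm{KL}(P\|Q_{\theta'})$, with equality at $\theta$. Hence $\theta$ minimizes $F$ locally, and therefore globally.

It follows that $\theta_0=\widetilde P(S_0)$, and that $\theta_t(\cdot\mid s)=\widetilde P(W_t,S_t\mid S_{t-1}=s)$ whenever the conditioning event has positive probability. Induction on $t$ gives the fixed-point property.

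For the second claim, write $Z_t=(W_t,S_t)$ and

$$\kappa_t=\mathbb E_{\widetilde P}\,\mathrm{KL}\big(\widetilde P(Z_t\mid S_0,Z_{<t})\,\big\|\,\theta_t(\cdot\mid S_{t-1})\big).$$

The chain rule gives $\sum_t\kappa_t=\mathrm{KL}(P\|Q)\le\varepsilon T$. For $B=\{i+1,\dots,j\}$, data processing bounds $\mathrm{KL}(P_B\|Q_B)$ by the divergence between the two laws of $(S_i,Z_{i+1},\dots,Z_j)$. Expand this by the chain rule. The term for $S_i$ vanishes at a fixed point. The term for $Z_t$ is at most $\kappa_t$ by convexity. Summing over disjoint intervals proves the claim. ∎

We next record two continuity estimates. Let $P,Q$ be distributions on a set of size at most $e^b$, where $b\ge\log2$. Put $d=d(P,Q)$ and

$$\Lambda(f)=2\sum(\sqrt Q-\sqrt P)\sqrt P\,f.$$

Then

$$|\Lambda(f)|\le2d\sqrt{\mathbb E_Pf^2},\qquad\Lambda(f)=\mathbb E_Qf-\mathbb E_Pf-\sum(\sqrt Q-\sqrt P)^2f,\tag{2}$$

where the identity holds for finite $f$.

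**Lemma A.1.** $|H(Q)-H(P)-\Lambda(-\log P)|\le C(bd^2+d)$.

*Proof.* Let $\phi(u)=-u\log u$. The derivative of $-u^2\log u^2$ is $4\phi(u)-2u$, and $\sum(Q-P)=0$. So the quantity to be bounded is

$$4\sum\int_{\sqrt P}^{\sqrt Q}\big(\phi(u)-\phi(\sqrt P)\big)\,du.$$

On $[0,1]$ we have $|\phi(u)-\phi(v)|\le\phi(|u-v|)+|u-v|$, by subadditivity and because $\phi'\ge-1$. Writing $\Delta=|\sqrt Q-\sqrt P|$, integration and Jensen's inequality give the bound

$$\sum\Delta^2\big(3+\log\Delta^{-2}\big)\le d^2\big(3+b+\log d^{-2}\big)\le C(bd^2+d).\qquad∎$$

**Lemma A.2.** If the underlying set is a product, the mutual informations between its two coordinates satisfy

$$|I_Q-I_P|\le C\Big(d\sqrt{b(1+I_P)}+bd^2\Big).$$

*Proof.* Apply Lemma A.1 to the joint law and to both marginals. The linear term for the first marginal differs from $\Lambda(-\log P(x))$, computed on the product space, by $\sum_x\beta_x\log(1/P(x))$, where

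$$\beta_x=2\sqrt{P(x)Q(x)}-2\sum_y\sqrt{P(x,y)Q(x,y)}.$$

We have $0\le\beta_x\le2\sqrt{P(x)}$ and $\sum_x\beta_x\le d^2$. The difference is therefore at most $2\sum_x\beta_x\log(2/\beta_x)\le C(bd^2+d)$, by Jensen's inequality. The second marginal is treated in the same way. Thus

$$I_Q-I_P=\Lambda(\iota)+O(bd^2+d),\qquad\iota=\log\frac{P(x,y)}{P(x)P(y)}.$$

Since $\mathbb E_Pe^{-\iota}\le1$ and $\iota\le-\log P(x)$, each of the events $\{\iota<-t\}$ and $\{\iota>b+t\}$ has probability at most $e^{-t}$. Clipping $\iota$ to $[0,b]$ therefore changes it by a variable of second moment at most $4$. Consequently $\mathbb E_P\iota^2\le2b(I_P+2)+8$, and (2) completes the proof. ∎

**Proof (of Theorem 4.2).** The first inequality holds because regret is nonnegative. Constants below may depend on $\gamma$.

For the cut after position $i$, let $J_n(i)=I_P(W_{\le i};W_{i+1:i+n})$, truncating at $T$. The chain rule and $I_0\le\log M$ give

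$$\sum_{i=1}^{T-1}\big(1+J_n(i)\big)\le T+T\sum_{\tau=0}^{n-1}I_\tau\le CTn^{1-\gamma}\log M.\tag{3}$$

Let $L$ be the least power of two with $L\ge\varepsilon^{-1/(1+\gamma)}$, and choose a uniform shift $u$ modulo $L$. For $n=1,2,4,\dots,L$, let $\mathcal B_n$ be the partition with cuts at all $i\equiv u\pmod n$. Each cut belongs to $\mathcal B_n$ with probability $1/n$. Subadditivity for $Q$, the chain rule for $P$, and (3) give

$$H(Q)-H(P)\le\mathbb E_u\sum_{B\in\mathcal B_L}\big(H(Q_B)-H(P_B)\big)+CTL^{-\gamma}\log M.\tag{4}$$

We bound the sum in (4) by building $\mathcal B_L$ from $\mathcal B_1$. For a single token, $\mathbb E_P\log^2P_t(W_t)\le C\log^2M$. So Lemma A.1 and (2) give $|H(Q_t)-H(P_t)|\le C\,d(P_t,Q_t)\log M$. By accuracy on windows and Cauchy–Schwarz, these terms total at most $CT\sqrt\varepsilon\log M$.

Passing from $\mathcal B_n$ to $\mathcal B_{2n}$ merges disjoint pairs of adjacent intervals. A merge at cut $i$ adds $I_P-I_Q$ to the sum, where these are the mutual informations between the two intervals, and $I_P\le J_n(i)$. Apply Lemma A.2 with $b=2n\log M$. The squared distances on the merged intervals total at most $\varepsilon T$. By (3), the expected total of $1+I_P$ is at most $CTn^{-\gamma}\log M$. By Cauchy–Schwarz, the expected contribution of this level is at most

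$$CT\big(\sqrt\varepsilon\,n^{(1-\gamma)/2}+\varepsilon n\big)\log M.$$

Both terms grow geometrically over dyadic $n$. Hence

$$\frac{H(Q)-H(P)}{T\log M}\le C\big(\sqrt\varepsilon\,L^{(1-\gamma)/2}+\varepsilon L+L^{-\gamma}\big)\le C\varepsilon^{\gamma/(1+\gamma)}.\qquad∎$$

**Proof (of Theorem 4.3 and Remark 4.1).** The language consists of independent blocks $(U,a,a',V)$ of length $2n+2$. Any leftover positions hold uniform tokens. The flags $a,a'\in\{0,1\}$ have a joint law specified below, and $U$ is an independent uniform string of length $n$. If $a=a'=1$, then $V=U$. Otherwise $V$ is a fresh uniform string.

The model draws independent flags with the correct marginals, together with a uniform hidden string $z$. It sets $U=z$ if $a=1$ and $V=z$ if $a'=1$. A string whose flag is $0$ is drawn afresh. The state is $(a,z)$ until $a$ is emitted, then $z$, and then $(a',z)$ once $a'$ is emitted. The state resets between blocks.

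The two laws agree given the flags, so the likelihood ratio of a block is $P(a,a')/(P(a)P(a'))$. Under the model, each triple $(S_{t-1},W_t,S_t)$ together with one of the flags is independent of the other flag. The likelihood ratio therefore has conditional mean $1$ given any triple. This shows that $Q$ is a fixed point.

Per block, the KL divergence is $I_P(a;a')$. It is at most the $\chi^2$-divergence, which equals $\mathrm{Corr}_P(a,a')^2$. The model's surprisal is

$$-\log P(a)-\log P(a')+(2-aa')\,n\log M.$$

So its entropy exceeds its cross entropy by exactly $\mathrm{Cov}_P(a,a')\,n\log M$ per block.

Take $n=\lceil\varepsilon^{-1/(1+\gamma)}\rceil$ and $\rho=\frac12(n+1)^{-\gamma}$. Let $P(a=1)=\frac12$, $P(a'=1)=\rho$ and $a'\le a$. The covariance is $\rho/2$ and the squared correlation is $\rho/(1-\rho)\le2\rho$. The regret is thus at most $\rho/(n+1)\le\varepsilon$. Complete blocks fill at least half of the sequence, so

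$$\mathrm{Amp}(Q)\ge\tfrac{\rho}{16}\log M\ge\tfrac1{96}\,\varepsilon^{\gamma/(1+\gamma)}\log M.$$

For $\tau\ge1$, only the tokens of $V$ contribute to $I_\tau$. Each has entropy $(1-\rho)\log M$ given its past, so it contributes at most $\rho\log M$. It contributes nothing when $\tau\ge n+2$. Hence $P$ has memory exponent $\gamma$.

For the remark, take a single block with $a$ uniform and $a'=1-a$, and let $n$ grow. The covariance is $-1/4$ and the language never copies. ∎

## B Proofs for Section 5

**Proof (of Lemma 5.2).** Kassabov [11] proved that the symmetric groups have generating sets of bounded size whose Cayley graphs have spectral gap bounded away from zero. Consequently, in any unitary representation, a vector moved by at most $\zeta$ by each generator is moved by at most $C\zeta$ by every permutation.

Add two elements to these generators: one flips a single sign and the other flips $N/2$ signs. Call the resulting list $g_1,\dots,g_n$. Every set of even size is the symmetric difference of two sets of size $N/2$. So every sign change is a product of at most three conjugates of the two new elements by permutations. The property above therefore extends to all of $\Gamma$.

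Let $f_0\in\ell^2(\Gamma)$ be a mean-zero unit vector, and put $f_i=(f_{i-1}+g_if_{i-1})/2$. Then $\|f_{i-1}\|^2-\|f_i\|^2=\|f_i-f_{i-1}\|^2$. If $\|f_n\|^2=1-\zeta^2$, each step has length at most $\zeta$. Since $n$ is bounded, each $g_i$ moves $f_0$ by at most $C\zeta$, and hence so does every element of $\Gamma$. Averaging over $\Gamma$ gives $1\le C\zeta$.

One pass through the list thus contracts by a fixed factor. A bounded number of passes, padded with identity elements if necessary, proves the lemma. ∎

**Proof (of Lemma 5.3).** Let $\xi_s$ be the probability of disagreement under $u_s\otimes v_s$. Disagreement has $\mu$-probability zero, so $\sum_s\lambda_s\xi_s\le\eta$.

Call $s$ *focused* if some key $x_s$ has $1-u_s(x_s)\le48\xi_s$. Fix one such key and say that $s$ *claims* it. In total, focused states put mass at most $48\eta$ away from their claimed keys. Call the other states *diffuse*.

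*Step 1: a diffuse state concentrates on a small set.* Let $U$ be the set of keys that agree with $y\sim v_s$ with probability at least $15/16$. Markov's inequality gives $1-u_s(U)\le16\xi_s$. Since $s$ is diffuse, $\xi_s<1/48$. Therefore $u_s(U)>2/3$, and $U$ is not a singleton.

Let $I$ be the set of coordinates on which $U$ is not constant, and put $n=|I|\ge1$. For $i\in I$, a view that agrees with two keys differing at $i$ has $y_i=0$. Hence $v_s(y_i=0)\ge7/8$. By Markov's inequality, the set $V$ of views with at least $n/2$ zeros in $I$ has $v_s(V)\ge3/4$. The set $E_s=U\times V$ thus satisfies

$$(u_s\otimes v_s)(E_s)\ge\frac12,\qquad\mu(E_s)\le\frac{2^n}{K}\,2^np^{n/2}\le\frac1{16K}.$$

*Step 2: almost every key is claimed.* Suppose that $\alpha K$ keys are unclaimed. Then there are at most $\alpha K+1$ diffuse states. Let $\beta$ be their total mass. Applying (1) to the union of their sets $E_s$ gives

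$$\beta\le2\,\nu\Big(\bigcup E_s\Big)\le\frac{\alpha+\eta}4+4\eta.$$

The unclaimed keys have $\nu$-mass at most $\beta+48\eta$. So (1) also gives $\alpha\le2\beta+98\eta$. Together these inequalities imply $\alpha,\beta=O(\eta)$.

*Step 3: the masses are nearly equal.* Call a key *simple* if it is claimed exactly once, and call the state claiming it simple too. At most $\alpha K+1$ keys are claimed more than once. So all but $O(\eta K)$ keys and states are simple.

By (1), the non-simple keys have $\nu$-mass $O(\eta)$. The total mass of the non-simple states exceeds this by at most $\beta+48\eta$. Since $(\sqrt{\lambda_s}-K^{-1/2})^2\le\lambda_s+1/K$, these states contribute $O(\eta)$ to the sum.

Let $\nu_1$ be the marginal of $\nu$ on keys. Summing over simple states,

$$\sum_s\Big(\sqrt{\lambda_s}-\sqrt{\nu_1(x_s)}\Big)^2\le\sum_s|\lambda_s-\nu_1(x_s)|\le\beta+96\eta.$$

Finally, $\sum_x(\sqrt{\nu_1(x)}-K^{-1/2})^2\le\eta$ by data processing. The triangle inequality completes the proof. ∎

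**Proof (of Lemma 5.4).** Let $w>0$ be the probability in the statement, and let $Q'$ be $Q$ conditioned on that event. Under $Q'$, the past and future are still independent given $S^j$. We will show that, unless $w$ is small, $Q'$ often produces a string $r$ from a very small set.

*Step 1: a martingale.* Put $Y=G_R^{-1}y$. Under $Q_0$, the quantity $N-\langle x,Y\rangle$ is at most the number of erasures. By Chebyshev's inequality, it exceeds $N/100$ with probability $O(1/N)$. By (1), the same event has $Q$-probability at most $C_1\eta$. We may assume that $w\ge1000C_1\eta$, since otherwise we are done. As $0\le N-\langle x,Y\rangle\le2N$,

$$\mathbb E_{Q'}[N-\langle x,Y\rangle]\le0.012N.$$

Let $Y_j\in[-1,1]^N$ be the $Q'$-conditional expectation of $Y$ given all tokens and states through round $j$. The vector $G_jG_R^{-1}y$ depends only on later tokens. Hence there are deterministic functions $m_j$ with

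$$G_jY_j=m_j(S^j).$$

Call a vector *sharp* if at most half of its coordinates have absolute value at most $3/4$. The process $N-\langle x,Y_j\rangle$ is a nonnegative martingale. By the maximal inequality, it stays below $N/8$ with probability at least $3/4$. On that event every $Y_j$ is sharp, and so is every $m_j(S^j)$.

*Step 2: rounding with few changes.* Let $\psi_0\in\{-1,0,1\}^N$ be a nearest integer vector to $Y_0$. At round $j$, keep each coordinate of $\psi_{j-1}$ that is within $3/4$ of the corresponding coordinate of $Y_j$. Reset every other coordinate to a nearest integer. This defines $\psi_j$, with $\|\psi_j-Y_j\|_\infty\le3/4$.

Between successive roundings of a coordinate, its martingale moves by more than $1/4$. Increments between stopping times are orthogonal, so each coordinate is reset at most $16$ times in expectation. With probability at least $3/4$, there are at most $64N$ resets in total.

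For $\psi\in\{-1,0,1\}^N$, define

$$A_j(\psi)=\{g\in\Gamma:\ \|g\psi-m_j(s)\|_\infty\le\tfrac34\text{ for some }s\in F_j\text{ with }m_j(s)\text{ sharp}\}.$$

Let $\mathcal R$ be the set of strings $r$ for which some sequence $\psi_0,\dots,\psi_R$, with at most $64N$ coordinate changes, satisfies $G_j\in A_j(\psi_j)$ for all $j$. Steps 1 and 2 show that $Q'(r\in\mathcal R)\ge1/2$.

*Step 3: $\mathcal R$ is small.* Fix a sharp vector $m$ and a vector $\psi$ with $i$ zeros, and let $g\in\Gamma$ be uniform. For $\|g\psi-m\|_\infty\le3/4$ to hold, the zeros must land among the small coordinates of $m$. This has probability at most $2^{-i}$. Each of the other $N-i$ signs then has at most one permitted value. The total probability is at most $2^{-N}$, so every $A_j(\psi)$ has density at most $1/16$ in $\Gamma$.

Consider the operator on $\ell^2(\Gamma)$ that performs one round and then restricts to $A_j(\psi)$. The projection onto constants contributes at most $\sqrt{1/16}$ to its norm. The remainder contributes at most $1/4$, by Lemma 5.2. Its norm is therefore at most $1/2$.

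For a fixed sequence $(\psi_j)$, a uniform $r$ thus meets all the constraints with probability at most $|\Gamma|^{1/2}2^{-R}$. A union bound over sequences gives

$$Q_0(r\in\mathcal R)\le3^N(3NR+1)^{64N}(2^NN!)^{1/2}\,2^{-R}\le1/N$$

for large $N$. By (1), $w/2\le Q(r\in\mathcal R)\le2\eta$. ∎

**Proof (of Corollary 5.5).** Put $\eta=d(Q,Q_0)^2+1/N$. We may assume that $\eta$ is below a small absolute constant.

Fix $j$. The pairs $(a,G_jx)$ and $(a',G_jG_R^{-1}y)$ are independent given $S^j$. For each value of $(a,a')$, restrict the law of $(G_jx,\,G_jG_R^{-1}y)$ to that value and multiply by $4$. The result is a sum of $K+1$ product measures, with masses

$$\lambda_s^{a,a'}=4Q(S^j=s,\,a,\,a').$$

For the flags $++$, $+-$ and $-+$, the corresponding measure under $Q_0$ has the form required by Lemma 5.3, with the two sides exchanged in the last case. The squared distance between the two measures is at most $4\eta$. Let $e_j(s)$ be the largest value of $|(K\lambda_s^{a,a'})^{1/2}-1|$ over these three cases. The lemma gives

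$$\sum_se_j(s)^2\le C\eta K.\tag{5}$$

Call $s$ *regular at $j$* if $e_j(s)\le\eta^{1/4}$. By (5), at most $C\sqrt\eta\,K\le K/16$ states are irregular at $j$. For a regular state, conditional independence gives

$$\mathbb E[a'\mid S^j=s]=\frac{\lambda_s^{++}-\lambda_s^{+-}}{\lambda_s^{++}+\lambda_s^{+-}}=O(e_j(s)),$$

and likewise $\mathbb E[a\mid S^j=s]=O(e_j(s))$. It also gives

$$Q(S^j=s)=\frac{(\lambda_s^{++}+\lambda_s^{+-})(\lambda_s^{++}+\lambda_s^{-+})}{4\lambda_s^{++}}=\frac{1+O(e_j(s))}K.$$

Summing over regular states and using (5), we find that $S^0$ is irregular with probability $O(\sqrt\eta)$.

Let $j^*$ be the first $j$ at which $S^j$ is regular. We split $\mathbb E_Q[aa']$ into three parts.

- The event $j^*=0$ contributes $O(\sum_se_0(s)^2/K)=O(\eta)$.
- The event $0<j^*\le R$ has probability $O(\sqrt\eta)$. Given the history through round $j^*$, the mean of $a'$ is $O(\eta^{1/4})$. This event contributes $O(\eta^{3/4})$.
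- The event that no $S^j$ is regular has probability $O(\eta)$, by Lemma 5.4. ∎

**Proof (of Theorem 5.1).** Constants in this proof may depend on $M$.

*Step 1: entropy near $Q_0$.* Under $Q_0$, condition on $a$, $a'$ and $r$. The observations of the $N$ key coordinates are then independent, each with bounded surprisal. All but at most two coordinates are displayed on both sides. For such a coordinate, the joint entropy of its two displays is

$$\begin{cases}\log2+2h(q)&\text{for flags }++,\\(1-p^2)\log2+2h(p)&\text{for flags }--,\\\log2+h(p)+h(q)&\text{for unequal flags.}\end{cases}$$

By the choice of $q$, the first two values coincide. The third exceeds them by $2\kappa$, where $\kappa=\frac14p^2\log2$. Hence, on the support of $Q_0$,

$$-\log Q_0=c_0-\kappa N\,aa'+Z,$$

where $c_0=O(\ell)$ is a constant and $\mathbb E_{Q_0}Z^2=O(N)$. Apply Lemma A.1 and (2) with $Q_0$ as the base distribution. Every distribution $\nu$ with $d=d(\nu,Q_0)$ satisfies

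$$H(\nu)=H(Q_0)-\kappa N\,\mathbb E_\nu[aa']+O(\ell d^2+\sqrt N\,d).\tag{6}$$

*Step 2: the language.* Let $\delta=c_1N/\ell=\Theta(1/\log N)$, with $c_1>0$ to be chosen. The distribution $P_\delta=(1+\delta aa')Q_0$ satisfies $\mathrm{KL}(P_\delta\|Q_0)\le\delta^2$.

Perturb the parameters of $Q_0$ slightly to obtain a $K$-state model $Q_1$ with full support and $\mathrm{KL}(P_\delta\|Q_1)<2\delta^2$. Then mix a sufficiently small amount of the uniform distribution into $P_\delta$. This gives a distribution $P_*$ with full support and

$$\mathrm{KL}(P_*\|Q_1)\le2\delta^2,\qquad d(P_*,Q_0)\le2\delta,\qquad\mathbb E_{P_*}[aa']\ge\delta/2.$$

Put $\rho=\frac12\ell^{-\gamma}$. A block has $\ell+1$ tokens. Its first token $e$ equals $1$ with probability $\rho$ and is otherwise uniform over the remaining values. The rest of the block has law $P_*$ if $e=1$ and is uniform otherwise. Call this block law $\Pi$. The language $P$ consists of independent blocks, followed by uniform tokens in any leftover positions.

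The first token of a block is independent of the past. Every other token has entropy at least $(1-\rho)\log M$ given its past. Hence $I_\tau\le\rho\log M$ for all $\tau$, and $I_\tau=0$ for $\tau\ge\ell$. So $P$ has memory exponent $\gamma$.

*Step 3: the optimum for one block.* Let $k=K+1$, and let $Q$ be any maximum-likelihood $k$-state model for $\Pi$. One candidate uses $Q_1$ when $e=1$ and a single extra state otherwise. Therefore

$$\mathrm{KL}(\Pi\|Q)\le2\rho\delta^2.\tag{7}$$

The law of $e$ can be changed without changing any conditional law given $e$, so optimality forces $Q(e)=\Pi(e)$.

The conditional law $Q_*=Q(\cdot\mid e=1)$ is a $k$-state model. By (7), $\mathrm{KL}(P_*\|Q_*)\le2\delta^2$, and hence $d(Q_*,Q_0)\le4\delta$. For large $N$ we have $1/N\le\delta^2$, so Corollary 5.5 and (6) give

$$H(Q_*)-H(P_*)\ge\tfrac12\kappa N\delta-C\big(N\delta^{3/2}+\ell\delta^2+\sqrt N\,\delta\big).$$

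For $e\ne1$, let $d_e$ be the distance of $Q(\cdot\mid e)$ from the uniform distribution. By Lemma A.1 and (2), its entropy falls short of $\ell\log M$ by at most $C(\ell d_e^2+d_e)$. By (7), $\sum_{e\ne1}\Pi(e)d_e^2\le2\rho\delta^2$. The total weighted shortfall is thus at most $C(\ell\rho\delta^2+\sqrt\rho\,\delta)$.

Since $\rho\ge1/(2\ell)$, we have $\sqrt\rho\le\rho\sqrt{2\ell}$. Combining these estimates,

$$H(Q)-H(\Pi)-\mathrm{KL}(\Pi\|Q)\ge\rho N\delta\Big(\frac\kappa2-C\Big(\sqrt\delta+c_1+\frac{\sqrt\ell}N\Big)\Big)\ge\frac\kappa4\,\rho N\delta.\tag{8}$$

The last step holds after choosing $c_1$ small and then $N$ large.

*Step 4: all lengths.* For a $k$-state model on the whole sequence, the conditional law of a block given any past is again a $k$-state model. Conversely, a product of $k$-state block models is a $k$-state model. By the chain rule, the least possible KL divergence is therefore the sum of the least divergences of the blocks.

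Since $P$ has full support, every conditional block law of a global optimum $Q$ must itself be optimal. So (8) holds for each complete block after every past, and the leftover tokens are modeled exactly. Complete blocks fill at least half of the sequence when $T\ge\ell+1$. The chain rule for entropy then gives

$$\mathrm{Amp}(Q)\ge\frac{\kappa\rho N\delta}{8(\ell+1)}\ge\frac{c\,\ell^{-\gamma}}{\log^2\ell}.$$

By (7), the regret is at most $2\rho\delta^2/(\ell+1)\le\ell^{-1-\gamma}$.

Finally, take the least even $N$ for which $\ell\ge\varepsilon^{-1/(1+\gamma)}$. Then $\ell+1\le C\varepsilon^{-1/(1+\gamma)}$, and $N$ is as large as required once $\varepsilon_0$ is small. Both claims of the theorem follow. ∎
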